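# One Model for All Clients: Tight Worst-Case Downstream Bounds for Tracking a Drifting Iterate

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-device federated learning (FL), a client that returns after skipping rounds must rebuild the current global model. GlueFL shrinks this download by making consecutive masks overlap. We ask how small the download can be for any method that, like GlueFL, gives all sampled clients exactly the same model.

We study a server that keeps its published model within root-mean-square (RMS) error 1 of an iterate in a $d$-dimensional box of side at least 13. The iterates form an arbitrary unending sequence, independent of the shared randomness. For $d\ge16$ and $1/d\le\delta\le1/2$, the best expected download that can be guaranteed to every client who missed an RMS drift of at most $\delta$ is $\Theta\big(d\delta\sqrt{\log(1/\delta)}\big)$ bits. The lower bound allows arbitrary codes and unlimited server memory. It follows from a sharp, dimension-free inequality on the noise sensitivity of quantizers.

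## 1 Introduction

Cross-device FL saves bandwidth by sampling few clients per round and by masking model updates. He et al. (2023) observed that these two techniques interfere. A returning client needs every parameter that changed during its absence, which is soon most of the model. Their system, GlueFL, shortens absences with *sticky sampling* and slows the spread of changes with *mask shifting*. They report an average downstream saving of 27%, but do not determine how much more a better design could save.

We study this question in a tracking model that isolates synchronization. An optimizer produces dense iterates, and the server publishes one nearby model per round. Ideally, a returning client would pay only for the net distance that the iterate has moved, however long it was away. We call this distance the *drift* $\delta$ and measure it in units of the permitted tracking error.

If clients may hold different approximations of the iterate, a covering argument gives $O(d\delta+\log d)$ bits. If they share a coordinatewise rounding, the server must also say *which* coordinates changed, and the cost becomes $d\delta\log(1/\delta)$. We show that a better shared model reduces this logarithm to its square root, and no further.

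Our contributions are as follows. The first two hold in the tracking model of §2.3, in the parameter range given in the abstract.

⋆ We construct a block masking scheme with expected download $O(d\delta\sqrt{\log(1/\delta)})$ on every sequence that is independent of the shared seed (§3).

⋆ We prove a matching worst-case lower bound for every shared-model scheme that runs for an unbounded number of rounds. Schemes that publish each coordinate separately need $\Omega(d\delta\log(1/\delta))$ bits (§4).

⋆ We prove that for every finite partition of the torus $(\mathbb R/2\pi\mathbb Z)^d$, a Gaussian step of size $\delta\le1$ renews an $\Omega(\delta\sqrt{\log(1/\delta)})$ fraction of the partition's entropy. This also bounds the information shared by two quantizers of highly correlated Gaussian sources (§4.3).

**Table 1: Notation.** Entropies are in nats, and $\log$ has base 2.

| Symbol | Meaning |
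|---|---|
| $\lvert x\rvert$, $\lVert x\rVert$ | Euclidean norm, RMS norm $\lvert x\rvert/\sqrt d$ |
| $x^t$, $c^t$, $w^t$ | dense iterate, checkpoint, published model |
| $\omega$ | seed shared by the server and all clients |
| $B(\delta)$ | worst-case expected download at drift $\delta$ |
| $\mathbb T^d$ | the torus $(\mathbb R/2\pi\mathbb Z)^d$ |

## 2 Motivation and Background

We first recall what server masking guarantees, and then define the quantity that we bound.

### 2.1 Server Masking with Client Sampling

In STC (Sattler et al., 2020) and GlueFL, the server changes a fraction $q$ of the parameters in each round. A client last sampled in round $s$ holds $w^s$. When it is sampled again in round $t$, it reconstructs $w^t$ exactly.

GlueFL makes consecutive masks share a fraction $q_{shr}$ of all coordinates. Between mask regenerations, $r$ rounds therefore change at most a fraction $q+(r-1)(q-q_{shr})$ of the model.

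### 2.2 Limitations of Existing Guarantees

This guarantee grows with $r$ even if the optimizer has returned almost to where it was. It also counts only values. Identifying an arbitrary set of $ud$ changed positions takes about $ud\log(1/u)$ further bits, which dominates when $u$ is small and values are coarsely quantized. To find the limit of all possible designs, we count every bit and allow every representation.

### 2.3 Problem Setup

The input is a sequence $x^1,x^2,\ldots\in[0,R]^d$, fixed independently of the seed $\omega$. A *scheme* has two parts.

1. **Publishing.** From $(x^1,\dots,x^t,\omega)$, the server computes a checkpoint $c^t$ in a fixed finite set of arbitrary size. The checkpoint may contain masks or other metadata. Together with $t$ and $\omega$, it determines the model $w^t$. We require $\mathbb E\|w^t-x^t\|^2\le1$ for every sequence and every round.
2. **Synchronizing.** For each $s<t$, the server computes a message from $(x^1,\dots,x^t,\omega)$. A client that knows $(c^s,s,t,\omega)$ must recover $c^t$ from it. For each value of what the client knows, the possible messages form a prefix-free set.

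Let $B(\delta)$ be the supremum of the expected message length, in bits, over all sequences and all $s<t$ with $\|x^t-x^s\|\le\delta$. Other error tolerances follow by rescaling. Private server randomness can be placed in the seed.

## 3 Block Masking Design

The design makes coordinates change in groups, so that many values share one address. Within each group we use the random ball partition of Charikar et al. (1998).

**Algorithm 1: Block masking with an integer parameter $1\le m\le d$.**

- *Setup.* Split the coordinates into $n=\lfloor d/m\rfloor$ blocks with sizes in $[m,2m]$. For a block of size $k$, the seed supplies a list of independent uniform points in $[-\sqrt k,R+\sqrt k]^k$.
- *Publishing.* In each block, publish the first list point within Euclidean distance $\sqrt k$ of that block of $x^t$. The checkpoint records the list indices.
- *Synchronizing.* Send the set of blocks whose point changed. For each such block, let $r$ be the Euclidean distance between its values in $x^s$ and $x^t$. Send $\ell=\lceil r/\sqrt k\rceil$. Then send the rank of the new point among the list points within $(\ell+2)\sqrt k$ of the old point.

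Compared with $m=1$, about $\sqrt m$ times as many coordinates change, but each address serves $m$ of them.

**Theorem 1 (Upper Bound).** *For every $R>0$ and $1\le m\le d$, there is a scheme such that, for all $\delta>0$,*

$$B(\delta)=O\left(1+d\delta\Big(\sqrt m+\frac{\log(2+1/\delta)}{\sqrt m}\Big)\right),$$

*with an absolute implied constant. For $1/d\le\delta\le1/2$, the choice $m=\lceil\log(1/\delta)\rceil$ gives $B(\delta)=O(d\delta\sqrt{\log(1/\delta)})$.*

*Proof.* A block of size $k$ has squared error at most $k$, so $\|w^t-x^t\|\le1$.

Fix a block with old and new values $x,x'$, and consider the balls of radius $\sqrt k$ around them. The published point changes exactly when the first list point in their union lies in their symmetric difference. The unit-ball volumes $v_k$ satisfy $v_{k-1}/v_k\le\sqrt k$. So the change probability is

$$p\le \frac{2r\,v_{k-1}}{\sqrt k\,v_k}\le2r .$$

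The new point is within $(\ell+2)\sqrt k$ of the old one, so its rank is defined. Every point counted in this rank lies within $(2\ell+3)\sqrt k$ of $x'$. The rank is therefore at most the rank $N$ of the new point among list points in this larger ball. The variable $N$ is geometric with mean at most $(2\ell+3)^k$. Jensen's inequality, conditioned on a change, gives

$$\mathbb E[\mathbf 1_{\rm change}\log N]\le pk\log(2\ell+3)+p\log(1/p).$$

Encode $\ell$ in unary, and encode the rank with at most $2\log N+1$ bits. Since $p\ell\le p+r\le3r$, the expected payload of the block is $O(mr+p\log(1/p))$.

Now index the blocks by $b$. Cauchy–Schwarz gives $\sum_b r_b\le d\delta/\sqrt m$, and hence $\sum_bp_b\le\mu:=2d\delta/\sqrt m$. The function $\psi(y)=y\log(2+n/y)$ is increasing and concave, and a set of $j$ blocks has a prefix-free description of length $O(1+\psi(j))$. By Jensen's inequality, both the expected length of this description and $\sum_bp_b\log(1/p_b)$ are $O(1+\psi(\mu))$. Since $n/\mu\le1/\delta$, the stated bound follows.

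It remains to make the checkpoint set finite. Truncate the lists at a fixed length. If the remaining balls fail to cover the box of some block, round all coordinates to integers and always send the whole model. This event depends only on the seed, and its probability tends to zero with the list length. For long enough lists it adds at most one expected bit. ∎

## 4 Lower Bound Analysis

We now show that Theorem 1 is optimal. The proofs are in Appendices A–C.

### 4.1 Assumptions

**Assumption 1 (Parameter Range).** $R\ge13$, $d\ge16$, and $1/d\le\delta\le1/2$.

The general bound needs nothing else. The next assumption describes rules such as per-parameter rounding or thresholding.

**Assumption 2 (Coordinatewise Publishing).** The checkpoint is a $d$-tuple. Its $i$-th entry depends only on the seed and the history of coordinate $i$. That entry, together with $t$ and $\omega$, determines $w_i^t$. Messages may still encode all coordinates jointly.

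### 4.2 Lower Bound Result

**Theorem 2 (Lower Bound).** *There is an absolute constant $c>0$ such that, under Assumption 1, every scheme of §2.3 satisfies*

$$B(\delta)\ge c\,d\delta\sqrt{\log(1/\delta)}.$$

*If Assumption 2 also holds, then $B(\delta)\ge c\,d\delta\log(1/\delta)$.*

Theorem 1 matches the first bound with $m=\lceil\log(1/\delta)\rceil$ and the second with $m=1$.

**Comparison with per-client models.** Rogers (1963) proved that, for $d\ge9$, a ball of radius $r>1$ can be covered by $O(d^{5/2}r^d)$ unit balls. A client whose model is within 1 of $x^s$ knows a ball of radius $1+\delta$ that contains $x^t$. So $d\log(1+\delta)+O(\log d)$ bits give it *some* model within 1 of $x^t$. The extra factor in Theorem 2 is thus the price of making clients agree.

| Models held by sampled clients | Download in bits |
|---|---|
| May differ between clients | $O(d\delta+\log d)$ |
| Identical | $\Theta(d\delta\sqrt{\log(1/\delta)})$ |
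| Identical and coordinatewise | $\Theta(d\delta\log(1/\delta))$ |

**Scope.** Theorem 2 covers any variant of mask shifting that guarantees a tracking tolerance. GlueFL itself does not state such a guarantee. The theorem concerns the worst sequence and pair of rounds, and our treatment of server memory uses at least exponentially many rounds in $d$. Theorem 1 does not cover iterates that depend on the seed through earlier published models, so it is not a convergence result. We have not optimized the constants.

### 4.3 The Entropy Inequality

Theorem 2 rests on the following statement about arbitrary partitions.

**Theorem 3 (Noise Sensitivity of Quantizers).** *Let $X$ be uniform on $\mathbb T^d$ and let $V\sim N(0,I_d)$ be independent of $X$. For every $d\ge1$, every measurable finite-valued $Q$, and every $0<\delta\le1$,*

$$H\big(Q(X+\delta V)\mid Q(X)\big)\ \ge\ \frac{\delta\sqrt{\log(1/\delta)}}{253}\,H(Q(X)).$$

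The order in $\delta$ is optimal as $\delta\to0$, since a larger order would contradict Theorem 1 through the reduction in Appendix A.

Informally, a partition that is crossed rarely must make large jumps, which are expensive to describe. A partition that is crossed often pays to locate the crossings at each of $\log(1/\delta)$ scales. The proof makes both costs precise without any regularity assumption on the cells.

**Corollary 1.** *Let $Z,Z'$ be jointly Gaussian standard vectors in $\mathbb R^n$ with cross-covariance $\rho I_n$, where $0.95\le\rho<1$. If $f_1(Z)$ and $f_2(Z')$ are finite-valued and each has entropy at most $H_0$, then*

$$I\big(f_1(Z);f_2(Z')\big)\le\left(1-c\sqrt{(1-\rho)\log\tfrac1{1-\rho}}\right)H_0$$

*for an absolute constant $c>0$.*

## 5 Related Work

**Downstream compression.** After GlueFL, DoCoFL (Dorfman et al., 2023) combined anchor models downloaded in advance with compressed corrections. FedFetch (Yan et al., 2025) moved synchronization into earlier rounds, and Hu et al. (2026) used differential coding at several timescales. Gruntkowska et al. (2024) and Tyurin (2025) proved downstream lower bounds for optimization protocols that send sparsified vectors. We bound the bits in a single resynchronization under arbitrary coding. We know of no earlier bound for this task beyond the volume bound of order $d\delta$.

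**Consistent rounding.** Charikar et al. (1998) and Kindler et al. (2008) studied random partitions that rarely separate nearby points. Li and Anantharam (2019) developed related couplings. These works control a disagreement probability or a transport cost, whereas we control description length. Sending an index into a shared random list is standard in channel simulation (Li and El Gamal, 2018). Theorem 1 combines these known tools, and our main contribution is its converse. Update-efficient coding (Mazumdar et al., 2014) instead counts changed codeword symbols.

**Quantizers of correlated sources.** The classical strong data processing inequality gives the factor $\rho^2$ in Corollary 1. Pichler et al. (2016) gave a two-sided outer bound for finite alphabets. At a fixed rate, its Gaussian form still permits a relative loss of only $O(\sqrt{1-\rho})$, as one sees by taking additive Gaussian test noises with correlation $1-\sqrt{1-\rho}$. Corollary 1 rules this out as $\rho\to1$.

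**Proof techniques.** Splitting a step into shorter steps follows Kindler and O'Donnell (2012). Lemma 3 uses the relation between information and estimation error (Guo et al., 2005). Lemma 4 is a variant of the conditional copying method of Zhang and Yeung (1998). The path in Lemma 5 is inspired by the diamond and Laakso constructions of metric embedding theory.

## 6 Conclusions

In the worst-case tracking model, one shared model costs a stale client $\Theta(d\delta\sqrt{\log(1/\delta)})$ expected bits. Block masking attains this order and coordinatewise publishing cannot. It remains open whether one scheme can be optimal at all drifts simultaneously, and what the optimum is for short horizons or seed-dependent iterates.

## Appendix A: Analysis of Synchronization Schemes

This appendix derives Theorem 2 and Corollary 1 from the results of Appendix C.

Unless stated otherwise, $X$ is uniform on $\mathbb T^d$, the vectors $Z,Z',V$ are standard Gaussian, and all four are independent. For a fixed finite-valued $Q$, write

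$$H_Q=H(Q(X)),\qquad h(s)=H\big(Q(X+sV)\mid Q(X)\big),\qquad g(a)=H\big(Q(X+aZ)\mid X\big).$$

We write $h_Q$ when $Q$ varies. We often use the triangle inequality $H(A\mid C)\le H(A\mid B)+H(B\mid C)$, also with further conditioning.

### A.1 Removing Server Memory

Define the folding map $\varphi(x)_i=4\,\mathrm{dist}(x_i,2\pi\mathbb Z)$. Then $\varphi(X)$ is uniform on $[0,4\pi]^d\subset[0,R]^d$. Put $\eta=\delta/16$ and $B=B(\delta)$.

**Proposition 1.** *Under Assumption 1, every scheme yields a random finite-valued map $Q$ on $\mathbb T^d$ and a random map $w$ from its labels to $\mathbb R^d$, jointly independent of $X$, such that*

$$\mathbb E\,h_Q(\eta)\le3(B+e^{-d}),\qquad \mathbb E\|w(Q(X))-\varphi(X)\|^2\le(17/16)^2 .$$

*Under Assumption 2, both maps act coordinatewise.*

*Proof.* Let $\kappa(x)$ be $\varphi(x)$ with each coordinate rounded down to a multiple of $\delta/8$. Then $\kappa$ has finite range and $\|\kappa(x)-\varphi(x)\|\le1/16$. Also, $\|\kappa(x+u)-\kappa(x)\|\le\delta$ whenever $\|u\|\le3\eta$.

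*Choice of the map.* Run the scheme on $x^t=\kappa(X_t)$, where the $X_t$ are independent uniform points. Put $\varepsilon=e^{-d}/4$. The numbers $e_t=H(c^t\mid\omega)$ are bounded, so they differ by at most $\varepsilon$ on some infinite set $\mathcal I$ of rounds. Take $t\in\mathcal I$ with $n$ predecessors in $\mathcal I$, where $n$ will be large.

Let $Q(x)$ be the checkpoint that the server would publish in round $t$ if $x^t$ were replaced by $\kappa(x)$. Let $w$ be the map from checkpoints to models in that round. The accuracy claim and the coordinatewise claim follow directly.

The number of possible maps $Q$ is at most $e^\Lambda$, for some $\Lambda$ that does not depend on $t$. Independence of the $X_s$ gives $\sum_{s<t}I(X_s;Q\mid\omega)\le\Lambda$. Hence some $s<t$ in $\mathcal I$ has $I(X_s;Q,\omega)\le\Lambda/n$. By Pinsker's inequality, the laws of $(X_s,Q,\omega)$ and $(X,Q,\omega)$ are within total variation distance $\sqrt{\Lambda/(2n)}$.

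*Bounded steps.* Let $U$ be any independent random vector with $\|U\|\le3\eta$. Each of $Q(X_s)$ and $Q(X_s+U)$ is the round-$t$ checkpoint of a seed-independent sequence whose drift from round $s$ is at most $\delta$. By the source coding bound, each has entropy at most $B$ given $(c^s,\omega)$. Therefore

$$H\big(Q(X_s),Q(X_s+U)\mid\omega\big)\le e_s+2B .$$

The conditional entropy of a variable with a fixed finite range is uniformly continuous in total variation. For large $n$, replacing $X_s$ by $X$ thus costs at most $\varepsilon$, uniformly in $U$. Subtracting $H(Q(X)\mid\omega)=e_t$ gives

$$H\big(Q(X+U)\mid Q(X),\omega\big)\le2B+2\varepsilon. \tag{1}$$

*Gaussian steps.* Let $N=\max\{1,\lceil\|V\|/3\rceil\}$. Gaussian concentration gives $\Pr(N>j)\le e^{-2dj}$, so $\mathbb EN-1\le1.2e^{-2d}$. Comparison with the geometric law of the same mean gives $H(N)\le2\sqrt{\mathbb EN-1}\le2.2e^{-d}$.

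Condition on $N$ and split $\eta V$ into $N$ equal steps. Each step starts from a uniform point independent of the step, so (1) applies to it. The triangle inequality yields

$$H\big(Q(X+\eta V)\mid Q(X),\omega\big)\le H(N)+(2B+2\varepsilon)\,\mathbb EN\le3(B+e^{-d}).$$

Conditioning also on the map $Q$ can only reduce the left side, and turns it into $\mathbb E\,h_Q(\eta)$. ∎

### A.2 Proof of Theorem 2

**General schemes.** The Gaussian maximizes differential entropy at a given second moment. The accuracy bound in Proposition 1 therefore implies

$$\mathbb EH_Q\ge d\ln(4\pi)-\tfrac d2\ln\big(2\pi e(17/16)^2\big)\ge d .$$

Apply Theorem 3 with step $\eta$ to each value of $Q$ and average. This gives

$$B+e^{-d}\ge\frac{d\delta\sqrt{\log(1/\delta)}}{3\cdot16\cdot253}.$$

Under Assumption 1, $e^{-d}$ is less than half of the right side. This proves the first claim.

**Coordinatewise schemes.** Here $Q=(Q_1,\dots,Q_d)$ and $h_Q=\sum_ih_{Q_i}$. If $Q_i$ has a cell of measure above $3/4$, then coordinate $i$ has mean squared error at least $\frac34(3\pi)^2/12>5$. So in expectation at least $3d/4$ coordinates have no such cell.

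Fix one of these coordinates and work on the circle. Let $\mu_u$ be the cell measures, and let $p(s)=\Pr(Q_i(X+sV)\ne Q_i(X))$. The Fourier expansion of the cell indicators gives

$$p(s)\ge(1-e^{-s^2/2})\Big(1-\sum_u\mu_u^2\Big)\ge\frac1{11}\qquad(s\ge1).$$

A union bound gives $p(ns)\le np(s)$. Entropy is at least one minus the collision probability. Taking $n=\lceil1/a\rceil$, we obtain $g(a)\ge p(\sqrt2a)\ge a/22$ for $0<a\le1$.

Inequality (4) of Appendix C, with $\eta$ in place of $\delta$, now gives $h_{Q_i}(\eta)\ge\eta\log(1/\eta)/44000$. Summing over these coordinates,

$$B+e^{-d}\ge\frac{d\delta\log(16/\delta)}{64\cdot44000}.$$

Again $e^{-d}$ is less than half of the right side. ∎

### A.3 Proof of Corollary 1

Put $\delta=2\sqrt{\ln(1/\rho)}\le1/2$ and $\theta=\delta\sqrt{\log(1/\delta)}/253$. With $Z,Z'$ as in the corollary, let $Z''$ be a conditionally independent copy of $Z$ given $Z'$. Then $Z$ and $Z''$ have correlation $\rho^2=e^{-\delta^2/2}$.

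On $\mathbb T^{nM}$, define $S(x)_j=\sqrt{2/M}\sum_{l\le M}\cos x_{jl}$. By the central limit theorem, $(S(X),S(X+\delta V))$ converges in law to $(Z,Z'')$ as $M\to\infty$. Applying Theorem 3 to $f_1\circ S$ gives

$$H\big(f_1(Z'')\mid f_1(Z)\big)\ge\theta H(f_1(Z))$$

when the cells of $f_1$ have null boundaries. Approximation in Gaussian measure extends this to every measurable $f_1$.

By the triangle inequality through $f_2(Z')$, the left side is at most $H(f_1(Z))+H(f_2(Z'))-2I(f_1(Z);f_2(Z'))$. The mutual information is therefore at most $(1-\theta/2)H_0$. ∎

## Appendix B: Two Useful Lemmas

Fix $Q$. We need the cost of a step when the decoder knows the step and a noisy version of its starting point:

$$D(a,s)=H\big(Q(X+aZ+sV)\mid Q(X+aZ),X,V\big).$$

**Lemma 1.** *The functions $g(a)$ and $D(a,s)$ are nondecreasing in $a$. Moreover, $g(s)\le h(s)\le H_Q$, $D(a,s)\le h(s)$, and $h(ns)\le nh(s)$ for every integer $n\ge1$.*

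*Proof.* The point $P=X+aZ$ is uniform and independent of $Z$, and $X=P-aZ$ is a noisy observation of it. Increasing $a$ degrades this observation, which gives monotonicity. The comparisons follow by data processing and by dropping conditioning. The last claim is the triangle inequality along the points $X+isV$, $0\le i\le n$. ∎

**Lemma 2 (Weissler, 1980, with tensorization).** *For smooth $p>0$ on $\mathbb T^d$ with its uniform probability measure,*

$$\int p\ln p-\Big(\int p\Big)\ln\int p\ \le\ \frac12\int\frac{|\nabla p|^2}{p}.$$

## Appendix C: Proof of Theorem 3

The proof has four steps.

1. We bound the product $g(a)h(a)$ from below at each scale (Lemma 3).
2. We bound the cost of a long step by the saving that better side information brings to short steps (Lemma 4).
3. We bound the same cost from below using a path that oscillates at many scales (Lemma 5).
4. We sum over scales, where the savings telescope.

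We state the lemmas here, carry out step 4 in §C.1 and §C.2, and then prove the lemmas in §C.3–§C.5.

**Lemma 3.** *For $0<a\le1$, we have $g(a)h(a)\ge a^2H_Q^2/32$.*

**Lemma 4.** *For $A,a,\delta>0$ and every integer $n\ge1$,*

$$D(A,n\delta)\le n\Big[D\big(\sqrt{A^2+a^2},\delta\big)-D(a,\delta)\Big]+2D(A,a)+3g(a).$$

**Lemma 5.** *Let $J=1024$. For every $a>0$,*

$$D(4^Ja,64a)\ge\frac34\sum_{j=0}^{J-1}4^{-j}g(4^ja)-2g(64a).$$

### C.1 Summing over scales

Write $h=h(\delta)$ and $a_i=4^i\delta$. Define

$$\gamma_i=4^{-i}g(a_i),\qquad \Gamma=\sum_{i\ge0}\gamma_i,\qquad \Delta_i=D(a_i,\delta),$$

$$D_{m,i}=4^{-i}D(a_m,a_i),\qquad S_r=\sum_{i\ge0}D_{i+r,i}\quad(r\ge0).$$

By Lemma 1, $\gamma_i\le h$, and $(\Delta_i)$ is a nondecreasing sequence in $[0,h]$. Both $\Gamma$ and every $S_r$ are at most $\frac43H_Q$.

For $i\ge1$, apply Lemma 4 with $A=a_{i+r}$, $a=a_{i-1}$ and $n=4^i$. Since $\sqrt{A^2+a^2}\le a_{i+r+1}$,

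$$D_{i+r,i}\le\Delta_{i+r+1}-\Delta_{i-1}+\tfrac12D_{i+r,i-1}+\tfrac34\gamma_{i-1}.$$

Summed over $i\ge1$, the differences telescope to at most $(r+2)h$. The remaining term of $S_r$ is $D_{r,0}\le h$. Hence

$$S_r\le(r+3)h+\tfrac12S_{r+1}+\tfrac34\Gamma .$$

The $S_r$ are uniformly bounded, so iterating gives

$$S_r\le(2r+8)h+\tfrac32\Gamma. \tag{2}$$

Next, apply Lemma 5 with $a=a_i$ and divide by $4^{i+3}$:

$$D_{i+J,i+3}\ge\frac3{256}\sum_{j<J}\gamma_{i+j}-2\gamma_{i+3}.$$

Sum over $i\ge0$ and use $\sum_{i\ge0}\gamma_{i+j}\ge\Gamma-jh$. With $J=1024$, this gives

$$S_{1021}\ge10\,\Gamma-6138\,h. \tag{3}$$

Together, (2) and (3) give $8.5\,\Gamma\le8188\,h$. Thus

$$\sum_{i\ge0}4^{-i}g(4^i\delta)\le1000\,h(\delta). \tag{4}$$

### C.2 Final result

At least $\frac12\log(1/\delta)$ indices $i\ge0$ have $a_i\le1$. For each of them, Lemmas 1 and 3 give

$$\gamma_ih\ge16^{-i}g(a_i)h(a_i)\ge\delta^2H_Q^2/32 .$$

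Summing and using (4), we get $1000\,h^2\ge\delta^2H_Q^2\log(1/\delta)/64$. Since $253^2>64000$, Theorem 3 follows. ∎

### C.3 The product bound at one scale

*Proof of Lemma 3.* Let $Y$ be uniform and independent of $Z$ and $V$. For $t>0$, put

$$P=Y+\sqrt tZ,\qquad U=Q(P),\qquad U'=Q(P+aV).$$

Let $G(t)=g(\sqrt t)$, so that $H(U\mid Y)=G(t)$ and $H(U'\mid Y)=G(t+a^2)$.

For $L\in\{U,U',(U,U')\}$, define $z_t(L)=\mathbb E[Z\mid Y,L]$. Discard values of $L$ that have probability zero. Each function $p_t(\ell,y)=\Pr(L=\ell\mid Y=y)$ is then smooth and positive, and solves $\partial_tp=\frac12\nabla^2p$. Differentiating the Gaussian kernel gives $\nabla\ln p_t(L,Y)=z_t(L)/\sqrt t$. Integration by parts gives

$$\frac{d}{dt}H(L\mid Y)=\frac12\sum_\ell\int\frac{|\nabla p_t|^2}{p_t}=\frac{\mathbb E|z_t(L)|^2}{2t}. \tag{5}$$

By (5) and the orthogonality of conditional expectations,

$$\frac{\mathbb E|z_t(U,U')-z_t(U)|^2}{2t}=\frac d{dt}H(U'\mid U,Y).$$

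The entropy on the right stays in $[0,h(a)]$, so the integral over $t$ is at most $h(a)$. The same holds with $U$ and $U'$ exchanged, because $H(U\mid U')=H(U'\mid U)$. Setting $\zeta_t=z_t(U')-z_t(U)$, we obtain

$$\int_0^\infty\frac{\mathbb E|\zeta_t|^2}{2t}\,dt\le4h(a). \tag{6}$$

We now correlate $\zeta_t$ with $V$. The vector $z_t(U)$ is independent of $V$. The label $U'$ depends on $(Z,V)$ only through $\sqrt tZ+aV$, so $\mathbb E[V\mid Y,U']=(a/\sqrt t)\,z_t(U')$. By (5),

$$\mathbb E\langle\zeta_t,V\rangle=2a\sqrt t\,G'(t+a^2).$$

Since $\zeta_t$ is a function of $(Y,Z,U')$, we may replace $V$ on the left by $v=\mathbb E[V\mid Y,Z,U']$. A law with mean $v$ has relative entropy at least $|v|^2/2$ with respect to the standard Gaussian. Hence $\mathbb E|v|^2\le2I(V;U'\mid Y,Z)=2g(a)$, and Cauchy–Schwarz gives

$$4a^2t\,G'(t+a^2)^2\le2g(a)\,\mathbb E|\zeta_t|^2 .$$

Divide by $2t$, integrate, and use (6):

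$$g(a)h(a)\ge\frac{a^2}4\int_{a^2}^\infty G'(t)^2\,dt .$$

Summing Lemma 2 over the values of $U$ gives $G'\ge H_Q-G\ge0$. In particular, $G(t)\to H_Q$ as $t\to\infty$. Therefore

$$\int_{a^2}^\infty G'^2\ge\int_{a^2}^\infty G'\,(H_Q-G)=\tfrac12\big(H_Q-g(a)\big)^2 .$$

This proves the lemma if $g(a)\le H_Q/2$. Otherwise $g(a)h(a)\ge g(a)^2\ge H_Q^2/4$, which also suffices. ∎

### C.4 The value of better side information

*Proof of Lemma 4.* Put $A_+=\sqrt{A^2+a^2}$, $Y=X+AZ$ and $\mathcal F=(X,V)$. For $0\le i\le n$, let

$$Q_i=Q(Y+i\delta V+aZ'),\qquad T_i=Q(Y+i\delta V).$$

Conditionally on $(\mathcal F,Y)$, construct a Markov chain $U_0,\dots,U_n$ in which each pair $(U_i,U_{i+1})$ has the conditional law of $(Q_i,Q_{i+1})$. Such a chain exists because consecutive pair laws have matching marginals.

Translating a uniform point by $i\delta V$ leaves it uniform and independent of $V$. Thus

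$$H(U_{i+1}\mid U_i,\mathcal F)=D(A_+,\delta),\qquad H(U_{i+1}\mid U_i,\mathcal F,Y)=D(a,\delta),$$

and $H(U_n\mid\mathcal F,Y)=g(a)$. The chain rule gives

$$\begin{aligned}
nD(A_+,\delta)&\ge H(U_1,\dots,U_n\mid U_0,\mathcal F)\\
&\ge H(U_n\mid U_0,\mathcal F)+H(U_1,\dots,U_{n-1}\mid U_0,U_n,\mathcal F,Y)\\
&\ge H(U_n\mid U_0,\mathcal F)+nD(a,\delta)-g(a).
\end{aligned}\tag{7}$$

The last line uses the Markov property, which gives $H(U_1,\dots,U_n\mid U_0,\mathcal F,Y)=nD(a,\delta)$.

It remains to compare the endpoints of the chain with $T_0$ and $T_n$. By the triangle inequality,

$$D(A,n\delta)=H(T_n\mid T_0,\mathcal F)\le H(U_0\mid T_0,\mathcal F)+H(U_n\mid U_0,\mathcal F)+H(T_n\mid U_n,\mathcal F). \tag{8}$$

Since $T_i$ is a function of $(\mathcal F,Y)$, the triple $(U_i,T_i,\mathcal F)$ has the law of $(Q_i,T_i,\mathcal F)$. So the first term on the right of (8) equals

$$H(Q_0\mid T_0,X)=H(Q_0\mid T_0,X,Z')+I(Q_0;Z'\mid T_0,X)\le D(A,a)+g(a).$$

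Here we used $I(Q_0;Z'\mid T_0,X)\le I(Q_0,X,Y;Z')=g(a)$.

By translation, the third term on the right of (8) equals

$$H(T_0\mid Q_0,X)=H(Q_0\mid T_0,X)+g(A)-g(A_+).$$

By Lemma 1, this is also at most $D(A,a)+g(a)$. Substituting both bounds and (7) into (8) proves the lemma. ∎

### C.5 A path that oscillates at many scales

*Proof of Lemma 5.* Put $\sigma_j=4^ja$ for $0\le j\le J$, and put $\sigma_{-1}=0$. Let $b_j=\sqrt{\sigma_j^2-\sigma_{j-1}^2}$ and $s=64a$. Take independent standard Gaussian vectors $Z_{j,k}$ and $W_i$, independent of $X$.

*The path.* For $0\le j<J$, write each time $i\ge0$ as $i=k4^j+r$ with $0\le r<4^j$. Define

$$\xi_j(i)=\cos\Big(\frac{\pi r}{2\cdot4^j}\Big)Z_{j,k}+\sin\Big(\frac{\pi r}{2\cdot4^j}\Big)Z_{j,k+1},\qquad P_i=X+\sum_{j<J}b_j\xi_j(i)+\beta W_i .$$

Each $\xi_j(i)$ is standard Gaussian. The per-coordinate variance of one increment of $\sum_jb_j\xi_j$ does not depend on $i$, and equals

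$$\sum_{j<J}4b_j^2\sin^2\Big(\frac{\pi}{4^{j+1}}\Big)\le\frac{J\pi^2a^2}4\le s^2 .$$

Choose $\beta\in[0,s]$ so that the increments of $P_i$ have variance exactly $s^2$. All the Gaussian offsets $P_i-X$ then have the same variance $\sigma_{J-1}^2+\beta^2\le\sigma_J^2$. Let $\Pi=(Q(P_0),\dots,Q(P_N))$.

*Upper bound on its entropy.* Two consecutive offsets are jointly Gaussian with equal variances, so their sum and difference are independent. Jointly with $X$, the pair $(P_i,P_{i+1})$ therefore has the law of

$$\big(X+\alpha Z-sV/2,\ \ X+\alpha Z+sV/2\big)$$

for some $\alpha\le\sigma_J$. Call the labels of these two points $U$ and $U'$. Then $H(U'\mid U,X,V)=D(\alpha,s)\le D(\sigma_J,s)$, and

$$I(U';V\mid U,X)\le I(U,U';V\mid X,Z)\le2g(s/2)\le2g(s).$$

Adding these two bounds and applying the chain rule along the path,

$$H(\Pi\mid X)\le H_Q+N\big(D(\sigma_J,s)+2g(s)\big). \tag{9}$$

*Lower bound on its entropy.* Let $\mathcal F_j$ consist of $X$, all the $W_i$, and all the $Z_{j',k}$ with $j'>j$. Reveal the scales from coarse to fine. The vectors $(Z_{j,k})_k$ are independent given $\mathcal F_j$, so

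$$H(\Pi\mid X)\ge\sum_{j<J}I\big(\Pi;(Z_{j,k})_k\mid\mathcal F_j\big)\ge\sum_{j<J}\ \sum_{0\le k\le N/4^j}I\big(Q(P_{k4^j});Z_{j,k}\mid\mathcal F_j\big).$$

The point $P_{k4^j}$ is the sum of three independent terms: a uniform $\mathcal F_j$-measurable point, the vector $b_jZ_{j,k}$, and a Gaussian vector of variance $\sigma_{j-1}^2$. Each term of the last double sum therefore equals $g(\sigma_j)-g(\sigma_{j-1})\ge0$, where $g(0)=0$. Summation by parts gives

$$H(\Pi\mid X)\ge N\sum_{j<J}4^{-j}\big(g(\sigma_j)-g(\sigma_{j-1})\big)\ge\frac{3N}4\sum_{j<J}4^{-j}g(\sigma_j).$$

Compare this with (9), divide by $N$, and let $N\to\infty$. ∎
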